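\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\co}[1]{\langle #1\rangle}

\begin{document}
\title{Stability of MaxWeight-$(\alpha,g)$ in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-hop switched network with queue sizes $Q$, the MaxWeight-$(\alpha,g)$ policy serves a random schedule whose mean $s$ maximizes
\[
\sum_{j\in\mJ} g_j(s_j)Q_j^\alpha .
\]
Walton used fluid limits to prove that this policy is throughput optimal. We give a short, self-contained proof by showing that a weighted $(1+\alpha)$-norm of $Q$ has negative drift over a single time slot. The argument needs only the tangent inequality for concave functions, the mean value theorem and dominated convergence. It treats all $\alpha>0$ together and asks only that arrivals have a finite mean.
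\end{abstract}

\section{Introduction}
The stability of MaxWeight, due to Tassiulas and Ephremides \cite{TE}, has a famously short proof: expand a quadratic function of the queue sizes over one slot and apply Foster's criterion \cite{Fo}. Walton \cite{W13,W15} extended throughput optimality to the MaxWeight-$(\alpha,g)$ policies, which include MaxWeight-$\alpha$ and the $\alpha$-fair schedulers. His proof is considerably longer. We first explain why the short argument does not carry over as it stands.

\subsubsection*{One-step drift}
The natural replacement for the quadratic is $L(q)=\sum_j w_jq_j^{1+\alpha}$, for suitable weights $w_j$. But Walton's theorem assumes only two moments of the arrivals, so for $\alpha>1$ the expected value of $L$ may be infinite after one slot. There is also a difficulty at the boundary. The policy optimizes over schedules truncated at the current queue sizes, so the service rate with which one would like to compare it may be infeasible.

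\subsubsection*{Fluid limits}
Both difficulties vanish on the fluid scale, but passing to that scale takes work. The proof in \cite{W13} establishes tightness of the rescaled processes, proves a continuity property of the optimizer, and identifies the limit. It then integrates a differential inequality for $L$. Finally it returns to the Markov chain through uniform integrability and a Foster argument over state-dependent time intervals.

\subsubsection*{Contribution}
We prove the full theorem with none of these steps. The norm $V=L^{1/(1+\alpha)}$ has a bounded gradient which depends only on the direction of $q$. One slot hardly changes the direction of a long vector, so the drift of $V$ is asymptotically linear, whatever the tails of the arrivals. The boundary is handled by truncating the comparison schedule too, which costs only a constant. The whole proof is in Sections \ref{sec:V}--\ref{sec:rec}.

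\section{Related work}
The proofs of Theorem \ref{main} in \cite{W13,W15} follow the fluid method of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}. Our weights $w_j$, and the tangent inequality behind them, are taken from Walton's analysis of the fluid model. He credits the idea to Bonald and Massouli\'e \cite{BM}.

The closest direct proof is that of Shneer and Stolyar \cite[Theorem 1]{SS}. They apply Foster's criterion to an analogue of $L$, for a wide class of queue weights, and they use the tangent inequality in the form that we do. They assume Bernoulli arrivals, at most one service per queue per slot, and a fixed set of rates. For unbounded arrivals \cite[Theorem 3]{SS} they return to fluid limits. Markakis, Modiano and Tsitsiklis \cite{MMT} give a direct proof for MaxWeight-$\alpha$ which assumes $1+\alpha$ moments.

The use of the norm in place of its power comes from Shah, Tsitsiklis and Zhong. They apply it to MaxWeight-$\alpha$ with Bernoulli arrivals \cite{STZ10} and to $\alpha$-fair bandwidth sharing \cite{STZ14}. Their drift estimate is of second order, so it treats $\alpha<1$ separately and smooths the norm in that case. Jonckheere and Shneer \cite{JS} expand homogeneous Lyapunov functions to first order for birth-and-death processes.

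Thus the Lyapunov function is not new. What we add is the truncated comparison, and a first-order estimate for unbounded jumps that needs no cases, smoothing or higher moments. We know of no earlier proof of the full theorem that avoids fluid limits.

\section{Structure}
Sections \ref{sec:not} and \ref{sec:pol} give the model and state Theorem \ref{main}. Proposition \ref{lin}, in Section \ref{sec:V}, replaces the drift of $V$ by its linear part. Proposition \ref{neg}, in Section \ref{sec:neg}, shows that this part is negative. Section \ref{sec:rec} deduces the theorem. The Appendix, which is not needed for Theorem \ref{main}, extends the argument to weights other than powers.

\section{Queueing Network Notation}\label{sec:not}
The model is that of \cite{W13}. Queues are indexed by a finite set $\mJ$. The arrival vectors $a(1),a(2),\dots\in\bZ_+^\mJ$ are independent and identically distributed, with finite mean $\bar a$. Their components may be dependent.

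Schedules form a finite set $\mS\subset\bZ_+^\mJ$, whose largest entry we call $M$. We write $\co{\cdot}$ for the convex hull and $\wedge$ for the componentwise minimum. In state $q\in\bZ_+^\mJ$ the available schedules are $\mS\wedge q=\{\sigma\wedge q:\sigma\in\mS\}$. The queue sizes obey
\[
Q(t+1)=Q(t)-\sigma(t+1)+a(t+1),\qquad \sigma(t+1)\in\mS\wedge Q(t).
\]
We write $\bP_q$ and $\bE_q$ when $Q(0)=q$.

Under the policy below, $Q$ is a Markov chain. It need not be irreducible: a queue that receives a job in every slot never returns to zero. We therefore call $Q$ \emph{positive recurrent} if it has finitely many recurrent classes, all are positive recurrent, and from every initial state one of them is reached almost surely. For an irreducible chain this is the usual notion.

\section{MaxWeight-$(\alpha,g)$}\label{sec:pol}
Fix $\alpha>0$. For $j\in\mJ$, let $g_j$ be strictly increasing, concave and differentiable on $(0,\infty)$, with $g_j(0)=\lim_{s\downarrow0}g_j(s)\in[-\infty,\infty)$. For each state $q$, let $\hat\sigma(q)$ be any solution of
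\begin{equation}\label{opt}
\text{maximize}\quad\sum_{j:\,q_j>0} g_j(s_j)q_j^\alpha\qquad\text{over}\quad s\in\co{\mS\wedge q}.
\end{equation}
When $Q(t)=q$, the policy draws $\sigma(t+1)$ from a distribution on $\mS\wedge q$ with mean $\hat\sigma(q)$. This distribution depends only on $q$, and the draw uses fresh randomness.

\begin{remark}
The theorem in \cite{W13} also assumes finite variance, which is noted there to be inessential, and that each $g_j$ is strictly concave and finite at $0$. We use none of these assumptions. In particular, MaxWeight-$\alpha$ ($g_j(s)=s$) and proportional fairness ($\alpha=1$, $g_j=\log$) are covered.
\end{remark}

\begin{theorem}[Walton]\label{main}
Suppose that $\bar a$ lies in the interior of $\co{\mS}$. Then $Q$ is positive recurrent under MaxWeight-$(\alpha,g)$. Moreover, there are a finite set $B$ and a constant $K$ such that $\tau=\min\{t\ge1:Q(t)\in B\}$ satisfies $\bE_q\tau\le K(1+\|q\|_1)$ for every $q$.
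\end{theorem}

\section{Lyapunov function}\label{sec:V}
Choose $\epsilon>0$ so that $\rho=\bar a+\epsilon(1,\dots,1)$ lies in $\co{\mS}$, and put $w_j=g_j'(\rho_j)>0$. Multiplying every $g_j$ by the same positive constant does not change the policy, so we may assume that all $w_j\ge1$. For $x\in\bR_+^\mJ$, define
\[
V(x)=\Big(\sum_j w_jx_j^{1+\alpha}\Big)^{\frac1{1+\alpha}}.
\]
Then $x_j\le V(x)$. Hence, for $x\ne0$,
\begin{equation}\label{grad}
\partial_jV(x)=w_j\Big(\frac{x_j}{V(x)}\Big)^{\alpha}\in[0,w_j],
\qquad
\sum_j\partial_jV(x)\ge\sum_jw_j\Big(\frac{x_j}{V(x)}\Big)^{1+\alpha}=1 .
\end{equation}
In particular $|V(x)-V(y)|\le\sum_jw_j|x_j-y_j|$. The first increment $\Delta=a(1)-\sigma(1)$ of $Q$ satisfies
\begin{equation}\label{dom}
\sum_jw_j|\Delta_j|\le D:=\sum_jw_j\big(a_j(1)+M\big),
\end{equation}
where $D$ is integrable and does not depend on the initial state.

\begin{proposition}[Linearization]\label{lin}
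As $\|q\|_1\to\infty$,
\[
\bE_qV(Q(1))-V(q)-\nabla V(q)\cdot\big(\bar a-\hat\sigma(q)\big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Let $q\neq0$. By the mean value theorem, $V(q+\Delta)-V(q)=\nabla V(y)\cdot\Delta$, where $y=q+\theta\Delta$ for some $\theta\in(0,1)$. Note that $y\ge(1-\theta)q$, so $y\ne0$. By \eqref{dom}, both $|y_j-q_j|$ and $|V(y)-V(q)|$ are at most $D$. Therefore
\begin{equation}\label{dir}
\Big|\frac{y_j}{V(y)}-\frac{q_j}{V(q)}\Big|
=\frac1{V(q)}\Big|\,y_j-q_j+\frac{y_j}{V(y)}\big(V(q)-V(y)\big)\Big|
\le\frac{2D}{V(q)} .
\end{equation}
Let $\omega$ be the modulus of continuity of $u\mapsto u^\alpha$ on $[0,1]$, so that $\omega\le1$ and $\omega(h)\to0$ as $h\to0$. By \eqref{grad}, \eqref{dom} and \eqref{dir},
\[
\big|V(q+\Delta)-V(q)-\nabla V(q)\cdot\Delta\big|\le D\,\omega\big(2D/V(q)\big).
\]
The mean of the right-hand side tends to $0$ by dominated convergence, and $\bE_q\Delta=\bar a-\hat\sigma(q)$.
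\end{proof}

\section{Proof of Negative Drift}\label{sec:neg}

\begin{proposition}[Negative Drift]\label{neg}
There is a constant $C$ such that, for every state $q\ne0$,
\[
\nabla V(q)\cdot\big(\bar a-\hat\sigma(q)\big)\le-\epsilon+\frac{C}{V(q)^\alpha}.
\]
\end{proposition}

The idea is to compare the policy with a random schedule of mean $\rho$, truncated at $q$. Truncation affects only queues with fewer than $M$ jobs, and these have bounded weight.

\begin{proof}
Let $\xi$ be a random element of $\mS$ with mean $\rho$, and put $r_j(n)=\bE[\xi_j\wedge n]$. Then $r_j(n)>0$ for $n\ge1$, and $r_j(n)=\rho_j$ for $n\ge M$. So
\[
C=\sum_j\max_{n\ge1}\;n^\alpha\big[g_j(\rho_j)-g_j(r_j(n))\big]
\]
is finite, and each of its terms is nonnegative. The vector $(r_j(q_j))_j=\bE[\xi\wedge q]$ is feasible for \eqref{opt}. Summing over $j$ with $q_j>0$, we use first the concavity of $g_j$ and then the optimality of $\hat\sigma=\hat\sigma(q)$:
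\[
\sum_j q_j^\alpha w_j(\rho_j-\hat\sigma_j)
\le\sum_j q_j^\alpha\big[g_j(\rho_j)-g_j(\hat\sigma_j)\big]
\le\sum_j q_j^\alpha\big[g_j(\rho_j)-g_j(r_j(q_j))\big]\le C .
\]
Dividing by $V(q)^\alpha$ gives $\nabla V(q)\cdot(\rho-\hat\sigma)\le C/V(q)^\alpha$. To this add $\nabla V(q)\cdot(\bar a-\rho)\le-\epsilon$, which holds by \eqref{grad}.
\end{proof}

\section{Proof of Positive Recurrence}\label{sec:rec}
The two propositions verify Foster's criterion. We include the standard deduction, since $Q$ may be reducible.

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{lin} and \ref{neg}, the drift $\bE_qV(Q(1))-V(q)$ is at most $-\epsilon/2$ outside some finite set $B$. By \eqref{dom}, it is at most $\bE D$ everywhere. Put $b=\bE D+\epsilon/2$. Summing the drift up to a bounded stopping time $T$ gives
\[
0\le\bE_qV(Q(T))\le V(q)-\frac\epsilon2\,\bE_qT+b\,\bE_q\sum_{t=0}^{T-1}\bI[Q(t)\in B].
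\]
Take $T=\tau\wedge n$, and then $T=n$, and let $n\to\infty$. We obtain
\begin{equation}\label{end}
\bE_q\tau\le\frac{2(V(q)+b)}{\epsilon},
\qquad
\liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\bP_q(Q(t)\in B)\ge\frac\epsilon{2b}.
\end{equation}
As $V(q)\le\sum_jw_jq_j$, the first inequality is the stated bound on $\bE_q\tau$.

If a state $x$ is transient or null recurrent, then $\bP_q(Q(t)=x)\to0$. So, by the second inequality in \eqref{end}, every state leads to a positive recurrent state in $B$. Recurrent classes are closed, so each of them is positive recurrent and meets $B$. By the first inequality, the finite set $B$ is almost surely visited infinitely often, and so a recurrent class is reached.
\end{proof}

\section{Conclusion}
The throughput optimality of MaxWeight-$(\alpha,g)$ follows from a one-slot calculation, as that of MaxWeight does. The policy entered the calculation through a single inequality, in Proposition \ref{neg}. For that reason the proof is unchanged if \eqref{opt} is solved only up to an additive error $o(\|q\|_1^\alpha)$.

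The conclusion of \cite{W13} asks about MaxWeight-$(f,g)$, where $q_j^\alpha$ is replaced by a general weight. Shneer and Stolyar \cite{SS} treat common increasing weights $f$ with $f(n+1)/f(n)\to1$, under Bernoulli arrivals. The Appendix shows that a finite mean suffices if $f$ is also log-concave and unbounded. We do not address weights that grow at different rates in different queues.

\appendix
\section{Other Weight Functions}

\begin{theorem}
Let $f:\bR_+\to\bR_+$ be continuous, strictly increasing and unbounded, with $f(0)=0$. Suppose that $\log f$ is concave on $(0,\infty)$ and that $f(u+1)/f(u)\to1$ as $u\to\infty$. Then Theorem \ref{main} holds with $f(q_j)$ in place of $q_j^\alpha$ in \eqref{opt}.
\end{theorem}

Examples are $\log(1+u)$, $u^\alpha\log(1+u)$, and $\exp(u^\gamma)-1$ for $0<\gamma<1$.

\begin{proof}
Put $F(u)=\int_0^uf(s)\,ds$, and now let $V(x)=F^{-1}\big(\sum_jw_jF(x_j)\big)$. Again $x_j\le V(x)$. By log-concavity, $F(u)/f(u)=\int_0^u f(u-s)/f(u)\,ds$ is nondecreasing in $u$. So, for $x\neq0$, \eqref{grad} becomes
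\[
\partial_jV(x)=w_j\frac{f(x_j)}{f(V(x))}\in[0,w_j],\qquad
\sum_j\partial_jV(x)\ge\sum_jw_j\frac{F(x_j)}{F(V(x))}=1 .
\]
The proof of Proposition \ref{neg} applies with $f(\cdot)$ in place of $(\cdot)^\alpha$. In Proposition \ref{lin}, the identity used in \eqref{dir} gives
\[
\Big|\frac{f(y_j)}{f(V(y))}-\frac{f(q_j)}{f(V(q))}\Big|\le2\eta(D,V(q)),
\qquad
\eta(d,v)=\sup_{0\le u\le v}\frac{f(u+d)-f(u)}{f(v)} .
\]
The linearization error is therefore at most $D\min\{1,2\eta(D,V(q))\}$.

Fix $d$ and $\delta>0$, and choose $u_0$ so that $f(u+d)\le(1+\delta)f(u)$ for $u\ge u_0$. Then $\eta(d,v)\le\max\{\delta,f(u_0+d)/f(v)\}$. Hence $\eta(d,v)\to0$ as $v\to\infty$, and dominated convergence applies as before. Section \ref{sec:rec} is unchanged.
\end{proof}

\end{document}
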